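# How Small Can a Decision Tree with Region Rules Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fukuda, Morimoto, Morishita and Tokuyama [FMMT96] proposed shrinking decision trees by testing whether a pair of numeric attributes lies in a grid region. We study how much such tests can save when the class depends on more than two attributes. The data are the $N^d$ points of a grid, for fixed $d\ge3$. A point is positive if its coordinate sum reaches a threshold near the middle of its range.

Axis-parallel cuts need $\Theta(N^{d-1})$ leaves on these data. We prove that based-monotone regions need $N^{\lceil d/2\rceil-1}$ leaves up to logarithmic factors, and so do rectilinear convex regions. Straight lines already attain this bound. Connected x-monotone regions do polynomially better, although the class boundary is flat: for $d=3$ the minimum size is $N^{2/3+o(1)}$. Even with these regions, an error-free tree needs $N^{\Omega(d)}$ leaves. In contrast, three-dimensional based-monotone regions give an error-free tree with $2^{O(\sqrt{\log N})}$ leaves for every fixed $d$.

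## 1 Introduction

### Decision Trees with Region Rules

A conventional decision tree compares one numeric attribute with a constant at each node. Such a test is called a guillotine cut. If the boundary between the classes is slanted or curved, the tree has to follow it by a long staircase of cuts.

The remedy in [FMMT96] is to divide each attribute into $N$ buckets and test membership in a region of the $N\times N$ grid of two attributes. That paper gives algorithms for finding the minimum-entropy region among rectangles, rectilinear convex regions, based-monotone regions, and admissible (connected and x-monotone) regions. It also outlines an extension to three or more attributes. On a medical dataset, admissible regions reduced a tree from 267 nodes to 27.

### Handling More Than Two Attributes

In the motivating example of [FMMT96], health depends on height and weight, and one region suffices. Suppose instead that a diagnosis depends on the sum of $d$ measurements. Put

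$$m=\lceil d/2\rceil-1 .$$

A tree can find $x_1+x_2,\dots,x_{2m-1}+x_{2m}$ by binary search with line cuts, and then decide with one more cut. It has $O(N^m)$ leaves and depth $O(\log N)$. Its regions are at once based-monotone, rectilinear convex and admissible.

These families contain exponentially many other regions. We ask whether any method, greedy or not, can use them to build a much smaller tree.

Later work carried region rules over to regression trees [MIM97] and developed learning algorithms for two-attribute splits [KC24]. Convergence rates are known for oblique regression trees [CCK24]. We know of no earlier nontrivial bound on the minimum size of a region-rule tree for a sum of attributes.

The closest theory is multiparty communication. A tree with *arbitrary* two-attribute tests on three attributes is a number-on-the-forehead protocol. Chandra, Furst and Lipton [CFL83] used Behrend's construction [B46] to decide $x_1+x_2+x_3=T$ with $O(\sqrt{\log N})$ bits in that model. Thus the fact that each test sees only two attributes is a weak restriction, and our lower bounds must use the shapes of the regions.

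### Main Results – Sizes of trees for a sum of attributes

The table gives the minimum number of leaves of an error-free tree, for fixed $d$ and a threshold within $N/10$ of $dN/2$. A tilde hides powers of $\log N$.

| Tests | $d=3$ | Any fixed $d\ge3$ |
|---|---|---|
| Guillotine cuts (for comparison) | $\Theta(N^2)$ | $\Theta(N^{d-1})$ |
| Based-monotone regions | $\tilde\Theta(N)$ | $\tilde\Theta(N^m)$ |
| Rectilinear convex regions | $\Theta(N)$ | $\tilde\Theta(N^m)$ |
| Admissible regions, depth $N^{o(1)}$ | $N^{1\pm o(1)}$ | $N^{m\pm o(1)}$ |
| Admissible regions, any depth | $N^{2/3+o(1)}$ | $\tilde\Omega(N^{(d-4)/12})$, $\Omega(N^{1-1/d})$, and $O(N^m)$ |
| Three-dimensional based-monotone regions | $2$ | at most $2^{O(\sqrt{\log N})}$ |

All the lower bounds on two-attribute tests, except $\tilde\Omega(N^{(d-4)/12})$, also apply to trees with a small error rate (Section 5.2). The upper bounds are explicit constructions. We do not claim that the entropy heuristic finds them.

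The constructions borrow the use of digit vectors, carries and norms from explicit protocols for $x_1+x_2+x_3=T$ [AS20, LS21]. The idea that pairwise inner products can force a linear relation among many vectors appears in Gowers and Janzer [GJ20]. Theorem 5.1 is a fairly direct application of these ideas. The main contributions are the $N^{2/3+o(1)}$ construction with monotone regions and the lower bounds.

## 2 Data and Region Rules

### 2.1 Tests

Let $[N]=\{0,\dots,N-1\}$. Logarithms are to base 2, implied constants depend only on $d$, and $N$ is large.

A *monotone test of type* $(i,j)$, where $i\ne j$, asks whether $x_j\in I(x_i)$. Here $I(x_i)$ is a possibly empty interval that depends arbitrarily on $x_i$. The test is

- *based-monotone* if every $I(x_i)$ is an initial segment of $[N]$;
- *rectilinear convex* if it is also monotone of type $(j,i)$;
- *admissible* if its region is connected through edges of pixels.

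Each node may use any ordered pair of attributes. None of our lower bounds assumes connectivity.

The *size* $S$ of a tree is its number of leaves. At each internal node, we call the child with fewer leaves *light* and the other *heavy*, breaking ties arbitrarily. As in [ST83], a path from the root contains at most $\log S$ light children.

### 2.2 The data

There is one tuple for each $x\in[N]^d$. Write $\sigma(x)=x_1+\dots+x_d$. Given an integer $T$, the tuple is *positive* if $\sigma(x)\ge T$ and *negative* otherwise. Let $H=\{x:\sigma(x)=T\}$, and let $\mathrm{neg}(B)$ be the number of negative tuples in a set $B$.

The upper bounds hold for every $T$. In all lower bounds we assume $|T-dN/2|\le N/10$.

A tree is *exact* if it classifies every tuple correctly. It is *accurate* if it misclassifies at most $\gamma N^{d-1}$ tuples, where $\gamma>0$ is a sufficiently small constant depending on $d$.

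A *random center* $c\in H$ is chosen as follows. Take $c_1,\dots,c_{d-1}$ independently and uniformly from the integers within $N/(10d)$ of $N/2$, and put $c_d=T-\sum_{i<d}c_i$. Every coordinate is then within $N/5$ of $N/2$. In particular $|H|=\Theta(N^{d-1})$. Any $k\le d-1$ coordinates of $c$ take prescribed values with probability $O(N^{-k})$.

**Lemma 2.1** *Suppose that half of $H$ is covered by $K$ disjoint product sets, each of which reaches a single leaf of an accurate tree. Then $K=\Omega(N^{d-1})$.*

**Proof:** Let $B=A_1\times\dots\times A_d$ be one of the sets. Unless $x\in B\cap H$ is the coordinatewise minimum of $B$, we can replace some $x_i$ by its predecessor in $A_i$ and obtain a negative tuple of $B$. This tuple and $i$ determine $x$. Hence $|B\cap H|\le1+d\,\mathrm{neg}(B)$.

If the leaf is labeled positive, the negative tuples of $B$ are errors. Otherwise all of $B\cap H$ consists of errors. Summing gives $|H|/2\le K+d\gamma N^{d-1}$. ∎

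The leaves of a guillotine tree are product sets, so such a tree needs $\Omega(N^{d-1})$ leaves. Reading $d-1$ attributes in full attains this bound.

## 3 A Small Tree with Admissible Regions

### 3.1 Coarse values and digit vectors

To *reveal* a function is to branch on its value. A function of one attribute with $r$ values can be revealed by a subtree with $r$ leaves, using tests "$x_i\in A$" for arbitrary sets $A$.

Fix an integer $a\ge1$, and call $X_i=\lfloor x_i/a\rfloor$ the *coarse value* of $x_i$. It lies in $[M]$, where $M=\lceil N/a\rceil$. Assume $M\ge2$. After revealing each $X_i \bmod d$, let $t$ be the largest integer such that

$$at<T\quad\text{and}\quad t\equiv \textstyle\sum_iX_i \pmod d .$$

**Lemma 3.1** *If $\sum X_i>t$, then $x$ is positive. If $\sum X_i<t$, then $x$ is negative.*

**Proof:** In the first case $\sigma(x)\ge a(t+d)\ge T$. In the second, $\sigma(x)\le a(t-d)+d(a-1)<T$. ∎

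Put $k=\lceil\sqrt{\log M}\rceil$, $b=2^k$ and $q=db$, so that $q^k\ge M$. Write $X\in[M]$ with $k$ digits in base $q$. Let $\xi(X)\in[b]^k$ be the vector of these digits reduced modulo $b$. The remainder

$$X^\circ=X-\sum_{r<k}\xi_r(X)q^r$$

takes at most $d^k$ values.

**Lemma 3.2** *Fix $t$ and $X_1^\circ,\dots,X_d^\circ$. Then either $\sum X_i-t$ has a fixed nonzero sign, or there are vectors $\alpha_i=\alpha_i(X_i)\in\mathbb Z^k$, with entries of absolute value less than $q$, such that*

$$\textstyle\sum X_i=t\iff\sum\alpha_i=0 .$$

**Proof:** Let $t'=t-\sum X_i^\circ$. The entries of $\sum_i\xi(X_i)$ lie in $[q]$, so they are the base-$q$ digits of $\sum_i(X_i-X_i^\circ)$. If $t'\notin[q^k]$, the first alternative holds. Otherwise let $\tau$ be the digit vector of $t'$. Take $\alpha_i=\xi(X_i)$ for $i<d$ and $\alpha_d=\xi(X_d)-\tau$. ∎

Each inner product $\langle\alpha_i,\alpha_j\rangle$ takes at most $2kq^2=2^{O(\sqrt{\log M})}$ values.

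### 3.2 The construction

Let $d=3$. Line cuts can compare $\sum X_i$ with $t$, but they scatter the tuples with $\sum X_i=t$ over about $M$ branches. Each of these branches then needs its own subtree. Our construction keeps these tuples together in $N^{o(1)}$ branches.

**Theorem 3.1** *For $d=3$ there is an exact tree with admissible tests and size $N^{2/3}\,2^{O(\sqrt{\log N})}$.*

**Proof:** Take $a=\lceil N^{1/3}\rceil$, so $M=O(N^{2/3})$. The tree has four stages.

*Stage 1.* Test in turn whether $x_1$, $x_2$ or $x_3$ is zero. If so, decide by a line cut on the other two attributes. On the remaining tuples, any test "$x_i\in A$" is realized by the comb

$$(A\times[N])\cup([N]\times\{0\})$$

in the plane of $x_i$ and another attribute. A comb is admissible.

*Stage 2.* Reveal $X_i\bmod3$ and $X_i^\circ$ for each $i$. If the first alternative of Lemma 3.2 holds, Lemma 3.1 gives the answer. Otherwise reveal the three numbers $\rho_i=\|\alpha_i\|^2$. This creates $2^{O(\sqrt{\log N})}$ branches in all. Fix one, and let $A_i\subseteq[M]$ be the set of values of $X_i$ consistent with what this stage revealed.

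*Stage 3.* Consider each pair $\{i,j\}$, with third index $l$. Go through all $u\in[2M-1]$ that are congruent to $X_i+X_j$ modulo 3 and satisfy $t-u\notin A_l$. For each of them, test

$$X_i+X_j\in\{u,u+1\}.$$

The region is a connected staircase of blocks, so it is admissible. If the answer is yes, then $X_i+X_j=u$ by the congruence. Since $X_l\ne t-u$, Lemma 3.1 shows that the cut "$X_l>t-u$" classifies the tuple. If the answer is no, go on to the next test. This stage has $O(M)$ leaves and one continuing branch.

We claim that $X_1+X_2+X_3=t$ on the continuing branch. For each pair $\{i,j\}$, the number $X_l'=t-X_i-X_j$ belongs to $A_l$. Lemma 3.2, applied to $X_i,X_j,X_l'$, gives $\alpha_i+\alpha_j=-\alpha_l(X_l')$. Hence $\|\alpha_i+\alpha_j\|^2=\rho_l$, and

$$\|\alpha_1+\alpha_2+\alpha_3\|^2=\sum_{i<j}\|\alpha_i+\alpha_j\|^2-\sum_i\|\alpha_i\|^2=0 .$$

The claim follows from Lemma 3.2.

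*Stage 4.* Now $x$ is positive exactly when $\sum_i(x_i\bmod a)\ge T-at$. Reveal $x_1\bmod a$ and $x_2\bmod a$, and decide by one test on $x_3$. This takes at most $2a^2$ leaves.

Each branch of Stage 2 therefore has $O(M+a^2)=O(N^{2/3})$ leaves. ∎

For odd $d>3$, first find $m-1$ pair sums and then apply the theorem to the last three attributes. The size is $N^{m-1/3+o(1)}$, so admissible regions beat line cuts polynomially for every odd $d$.

The combs are based-monotone and the staircases are rectilinear convex. The next section shows that neither family gives such a gain alone.

## 4 Lower Bounds

### 4.1 The exponent 2/3 is optimal

**Theorem 4.1** *An accurate tree with monotone tests has size $\Omega(N^{1-1/d})$.*

**Proof:** Let $w=\lfloor\beta N/S\rfloor$ for a small constant $\beta>0$. If $w=0$, we are done. Otherwise cut each axis into intervals of length $w$, the last possibly shorter. Their products are called cells.

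Say that a value $x_i$ *spoils* an interval of the $j$-th axis if, for this $x_i$, some test of type $(i,j)$ in the tree is not constant on the interval. A value spoils at most $2S$ intervals of each axis. Call $x$ *tame* if no $x_i$ spoils the interval containing another coordinate $x_j$.

Since $d\ge3$, the values $x_i,x_j$ extend to at most $N^{d-3}$ tuples of $H$. So for small $\beta$, the number of tuples of $H$ that are not tame is at most

$$d^2\cdot N\cdot2Sw\cdot N^{d-3}\le 2d^2\beta N^{d-1}\le|H|/2 .$$

Within one cell, tameness is a conjunction of conditions on single coordinates. On the tame tuples of the cell, a test of type $(i,j)$ depends only on $x_i$. Thus the tame tuples of one cell that reach one leaf form a product set. The set $H$ meets $O((N/w)^{d-1})=O(S^{d-1})$ cells. Lemma 2.1 gives $S^d=\Omega(N^{d-1})$. ∎

### 4.2 Based-monotone regions and shallow trees

A *piece* is a set of the form

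$$P=\{x\in[N]^d:\ \lfloor x_j/\ell_{ij}\rfloor=\varphi_{ij}(x_i)\ \text{ for all } i\ne j\},$$

where each $\ell_{ij}$ is a power of two and each $\varphi_{ij}$ is an arbitrary integer function. For $x\in P$, we call the common value of the two sides the *label* $\lambda_{ij}(x)$. Either $x_i$ or $x_j$ alone determines it.

**Lemma 4.1** *Suppose that the tests on the path to a leaf are monotone, and at most $D$ of them are not based-monotone. Then the tuples reaching the leaf form a disjoint union of at most $\bigl(2(D+1)(1+\log N)\bigr)^{d(d-1)}$ pieces.*

**Proof:** Assign one type to each test, using the based-monotone type if there is one. Fix $(i,j)$ and $x_i$. The values of $x_j$ allowed by the tests of this type form at most $D+1$ intervals. Split them into maximal dyadic intervals, as in a range tree. At most $2(D+1)$ of these have any given length.

For each $(i,j)$, choose a length $\ell_{ij}$ and an index $r\le2(D+1)$. Let $\varphi_{ij}(x_i)$ be the position of the $r$-th interval of that length, or $-1$ if there is none. These choices give the required pieces. ∎

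Each label is known to two attributes, which suggests that a piece with no negative tuples holds at most about $N^{d/2}$ tuples of $H$. To obtain $N^{\lfloor d/2\rfloor}$, we show that the labels along one spanning tree almost determine the tuple. The spanning tree is found by contracting cycles, as in Edmonds' branching algorithm [E67].

**Lemma 4.2** *Every piece $P$ satisfies*

$$|P\cap H|\le2^{d+1}\,\mathrm{neg}(P)+O\bigl(N^{\lfloor d/2\rfloor}\log^{2d}N\bigr).$$

**Proof:** For a set $U$ of attributes, write $\sigma_U(x)=\sum_{i\in U}x_i$. The *$U$-signature* of $x\in P$ is the list of labels $\lambda_{ij}(x)$ with exactly one of $i,j$ in $U$. Put $K=1+d\log N$.

*Step 1: signatures nearly determine partial sums.* Let $U$ be a nonempty proper subset. The tuples of $P$ with a given $U$-signature form a product $P'\times P''$, with $P'$ on the attributes in $U$ and $P''$ on the others. Let $a_s$ count the elements of $P'$ with sum $s$, and let $b_s$ count those of $P''$ with sum $T-s$.

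Group the values $s$ with $a_s>0$ according to $\lfloor\log a_s\rfloor$. There are at most $K$ groups. If $s$ is the least member of its group and $s'$ is another member, discard the tuples of $(P'\times P'')\cap H$ with $\sigma_U=s'$. Their number is

$$a_{s'}b_{s'}\le2a_sb_{s'} .$$

The product $a_sb_{s'}$ counts tuples of $P$ with sum $T+s-s'<T$. Different values of $s'$, and different signatures, give disjoint sets of such tuples. So at most $2\,\mathrm{neg}(P)$ tuples are discarded for $U$.

Do this for every $U$, and let $G$ be what remains of $P\cap H$. At most $2^{d+1}\mathrm{neg}(P)$ tuples were discarded, and the following holds, trivially so when $U$ contains all attributes:

> (∗) On $G$, each $U$-signature allows at most $K$ values of $\sigma_U$.

*Step 2: building a spanning tree.* We maintain a partition of the attributes into blocks, each with a rooted spanning tree. Initially the blocks are singletons. The *scale* $\ell_j$ of an attribute $j$ is $\ell_{ij}$ if $j$ has parent $i$. If $j$ is the root of a block $U$, its scale is $\min_{i\notin U}\ell_{ij}$, which is $\infty$ if $U$ contains all attributes. We keep two invariants:

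1. $\ell_j\le\ell_{ij}$ whenever $i$ and $j$ are in different blocks.
2. The root of a block has the largest scale in that block.

The *digest* of $x$ is the vector $(\lfloor x_j/\ell_j\rfloor)_j$, where $x_j/\infty=0$. Finite scales are powers of two, so by the first invariant the digest determines the $U$-signature of every block $U$. By (∗), each initial digest belongs to at most $K^d$ tuples of $G$.

Suppose there are at least two blocks. Let each root $j$ point to an attribute $i$ outside its block with $\ell_{ij}=\ell_j$. These pointers contain a cycle of blocks. Merge the blocks of the cycle into one block $U$, and let $r$ be the one among their roots with the largest scale. Make $r$ the root of $U$, and turn the pointers of the other roots on the cycle into parent edges. This gives a spanning tree of $U$. Only the scale of $r$ can change, and it cannot decrease. Both invariants are preserved.

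Let $\ell$ be the old scale of $r$. Given the new digest, (∗) leaves at most $K$ values of $\sigma_U$. The new digest also confines each $x_j$ with $j\in U\setminus\{r\}$ to an interval of length at most $\ell$. So each value of $\sigma_U$ leaves at most $d$ values of $\lfloor x_r/\ell\rfloor$. On $G$, each new digest therefore comes from at most $dK$ old digests.

*Step 3: counting digests.* After at most $d-1$ merges we have one spanning tree, and each digest belongs to at most $K^d(dK)^{d-1}$ tuples of $G$. The root's entry in the digest is 0. Every other entry is the label of a tree edge.

A tree is bipartite, so some set of at most $\lfloor d/2\rfloor$ attributes meets all its edges. The values of these attributes determine the digest. Hence $|G|\le N^{\lfloor d/2\rfloor}K^d(dK)^{d-1}$. ∎

Lemmas 4.1 and 4.2 together yield the following bound.

**Theorem 4.2** *Suppose that an accurate tree has monotone tests, and each path contains at most $D$ tests that are not based-monotone. Then*

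$$S=\Omega\!\left(\frac{N^m}{(D+1)^{d(d-1)}\log^{d(d+1)}N}\right).$$

**Proof:** Sum Lemma 4.2 over the pieces of the positive leaves. The terms $2^{d+1}\mathrm{neg}(P)$ and the tuples of $H$ in negative leaves total at most $2^{d+1}\gamma N^{d-1}\le|H|/2$. So the remaining terms total $\Omega(N^{d-1})$. Apply Lemma 4.1 and the identity $d-1-\lfloor d/2\rfloor=m$. ∎

The case $D=0$ covers based-monotone trees of any depth. The case $D=N^{o(1)}$ covers shallow admissible trees. In particular, any tree as small as that of Theorem 3.1 must have depth $N^{\Omega(1)}$.

### 4.3 Rectilinear convex regions

For deep trees we use another argument. A fixed test rarely cuts a small box around a random center. If many such cuts are always needed, the tree must offer many sequences of tests.

**Theorem 4.3** *An accurate tree with rectilinear convex tests has size $\Omega(N^m/\log^{m-1}N)$.*

**Proof:** Let $c$ be a random center, $w=3^m$, and $Q=c+\{-w,\dots,w\}^d$. For small $\gamma$, the cube $Q$ contains no misclassified tuple with probability at least $1/2$. Assume this event.

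We walk down the tree with a box $B\subseteq Q$, all of which reaches the current node. Some attributes are *frozen* at one value. The others are *free* and range over intervals of a common radius $r\ge1$. The center of $B$ lies on $H$. Initially $B=Q$.

The box contains tuples of both classes, so the walk meets a test that is not constant on $B$. There we *jump*: choose $z\in B$ that goes to the light child, freeze the test's free attributes at their values in $z$, and move to that child. We stop at the $m$-th jump.

After an earlier jump, at least $d-2(m-1)\ge3$ attributes are free. Freezing changed the coordinate sum of the center by at most $2r$. Restore the sum by shifting three free coordinates of the center by at most $2r/3$ each, and replace $r$ by $r/3$. The new box lies in the old one, so the walk can continue.

The *record* of the walk is its sequence of $m$ jump nodes. There are at most $S(\log S)^{m-1}$ possible records: choose the last node, and then $m-1$ light children on the path to it.

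Fix a record. It determines which attributes are frozen at each jump. We count, in order, the possible values of the corresponding coordinates of $c$.

- Suppose a jump freezes two attributes $i,j$. Then $(c_i,c_j)$ is within distance $w$ of two adjacent pixels on opposite sides of the region's boundary. A rectilinear convex region has at most $4N$ such pairs of pixels. This leaves $O(N)$ choices.
- Suppose it freezes only $j$, the other attribute $i$ having been frozen earlier. Given $c_i$, the frozen value has $O(1)$ possibilities. For each of them, the section of the region is an interval with an endpoint within $w$ of $c_j$. This leaves $O(1)$ choices.

If $k\le2m\le d-1$ attributes are frozen in all, there are $O(N^{k-m})$ choices, each of probability $O(N^{-k})$. Thus

$$\tfrac12\le S(\log S)^{m-1}\cdot O(N^{-m}).$$

Either $S\ge N^m$ or $\log S=O(\log N)$, and the theorem follows. ∎

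### 4.4 Admissible regions at any depth

An admissible region can have a boundary of length $\Theta(N^2)$, as a comb does. We therefore use a larger box, and let the walk choose at random when a test acts like a comb on it.

**Theorem 4.4** *An exact tree with monotone tests has size $\Omega(N^{(m-1)/6}/\log^mN)$. The exponent $(m-1)/6$ is at least $(d-4)/12$.*

**Proof:** Let $c$ be a random center and $w=\lfloor N^{1/3}\rfloor$. Freeze $x_i=c_i$ for $i>2m$. Group the other attributes into $m$ *couples*, and write

$$x_{2k-1}=c_{2k-1}+s_k,\qquad x_{2k}=c_{2k}-s_k',\qquad s_k,s_k'\in[w].$$

The *imbalance* of couple $k$ is $s_k-s_k'$. The imbalances sum to $\sigma(x)-T$.

Call a test of type $(i,j)$ *active* if $i,j\le2m$ and, for some $x_i$ within $w$ of $c_i$, its outcome is not constant as $x_j$ ranges within $w$ of $c_j$. For each $c_i$ this happens for $O(w^2)$ values of $c_j$. So a fixed test is active with probability $O(w^2/N)=O(1/w)$. Tests on disjoint sets of attributes are active independently.

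*The walk.* Each couple is frozen or free, and the frozen couples have total imbalance zero. A free couple $k$ has a nonempty set $Y_k\subseteq[w]$. Initially all couples are free and $Y_k=[w]$.

Let $Z$ be the set of tuples that have the frozen values and satisfy two conditions:

- $s_k,s_k'\in Y_k$ for each free couple $k$;
- the free couples of nonzero imbalance can be matched in twos with opposite imbalances.

Then $\emptyset\ne Z\subseteq H$. We maintain that all of $Z$ reaches the current node. There are two kinds of step.

1. *The test is inactive or involves a frozen attribute.* Its outcome then depends on at most one free attribute. If it depends on none, follow it. Otherwise it splits the corresponding set $Y_k$ into two parts. Choose a part with probability proportional to its size, make it the new $Y_k$, and follow that outcome.

2. *The test is active and both its attributes are free.* If all of $Z$ goes to the heavy child, follow it. Otherwise *jump* to the light child, choosing by a fixed rule a tuple $z\in Z$ that goes there. If the two attributes lie in different couples, we may take $z$ with all free imbalances zero, and we freeze those two couples at their values in $z$. If they form one couple, we freeze it at its values in $z$, together with its matched couple if it has one.

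In both cases the new $Z$ is contained in the old one, and all of it goes to the chosen child. Each jump freezes at most two couples, and different jumps test disjoint sets of attributes.

*At the leaf, at most one free couple has $|Y_k|\ge\sqrt{2w}$.* Suppose couples $k$ and $l$ both do. A sum of two elements of $[w]$ has only $2w-1$ possible values. So there are $s<s'$ in $Y_k$ and $u,u'$ in $Y_l$ with $s+u=s'+u'$.

Take a tuple of $Z$ with all free imbalances zero, and change couple $k$ to $(s_k,s_k')=(s,s')$. The resulting tuple $p$ is negative. Yet on any two attributes, $p$ agrees with some tuple of $Z$. If the two attributes form couple $k$, change couple $l$ of $p$ to $(u,u')$. Otherwise one attribute of couple $k$ is not among the two, and we change it to make that imbalance zero.

Hence $p$ has the same outcome as $Z$ at every test on the path and reaches the same leaf. This contradicts exactness.

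*Counting.* Fix a leaf and a set of $J\le m$ jump nodes on its path that can occur together. These $J$ tests are all active with probability $O(w^{-J})$.

Given $c$, at most one run of the walk ends at this leaf. Its probability telescopes to $\prod_k|Y_k|/w$, where each $Y_k$ is taken when the couple is frozen or the walk ends. If the run has $J$ jumps, at least $m-2J$ couples are still free. So this probability is at most

$$(2/w)^{(m-2J-1)/2}=O\bigl(w^{J-(m-1)/2}\bigr).$$

Each choice of a leaf and jump nodes therefore occurs with probability $O(w^{-(m-1)/2})$. There are at most $S(1+\log S)^m$ choices, and their probabilities sum to 1. As before we may assume $\log S=O(\log N)$, and the bound follows. ∎

## 5 Generalizations

### 5.1 Rules on three attributes

Section 5.2 of [FMMT96] introduces three-dimensional based-monotone regions, which include the regions below arbitrary height functions on the grid of two attributes. Given any $E\subseteq[N]^2$, put the height at the top of the grid on $E$ and at the bottom elsewhere. Such a rule can thus perform an arbitrary test on two attributes. This is enough to remove all the polynomial lower bounds.

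**Theorem 5.1** *For every fixed $d\ge3$, there is an exact tree of size $2^{O(\sqrt{\log N})}$ whose tests are three-dimensional based-monotone regions.*

**Proof:** Let $L(h)$ be the least size that suffices for all thresholds when $N\le2^h$ and arbitrary two-attribute tests are allowed. Clearly $L(1)\le2^d$.

For $h\ge2$, take $N=2^h$ and $a=2^{\lceil h/2\rceil}$ in Section 3.1. Reveal $X_i\bmod d$ and $X_i^\circ$ for each $i$. Unless this settles the answer, reveal $\langle\alpha_i,\alpha_j\rangle$ for all $i\le j$. This creates $2^{O(\sqrt h)}$ branches. On each of them $\|\sum\alpha_i\|^2$ is known, so by Lemma 3.2 we know whether $\sum X_i=t$.

If $\sum X_i\ne t$, the tuple is positive exactly when $\sum X_i\ge t$, by Lemma 3.1. If $\sum X_i=t$, it is positive exactly when $\sum(x_i\bmod a)\ge T-at$. Both are instances of the same problem on numbers of at most $\lceil h/2\rceil$ bits. Therefore

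$$L(h)\le2^{O(\sqrt h)}L(\lceil h/2\rceil),$$

which gives $L(h)=2^{O(\sqrt h)}$. ∎

### 5.2 Trees with a prescribed error rate

When errors are allowed, the error rate takes over the role of the number of buckets.

**Corollary 5.1** *Let $T=\lfloor dN/2\rfloor$ and $1/N\le\varepsilon\le\varepsilon_0$, for a small constant $\varepsilon_0$ depending on $d$. For trees that misclassify at most a fraction $\varepsilon$ of the tuples, the bounds of Theorems 3.1, 4.1, 4.2, 4.3 and 5.1 hold with $1/\varepsilon$ in place of $N$. So do the bounds for guillotine cuts and line cuts.*

**Proof:** For the upper bounds, let $h=\lceil\varepsilon N/d\rceil$. Apply the construction to the values $\lfloor x_i/h\rfloor$ with threshold $\lceil T/h\rceil$. Only tuples with $T\le\sigma(x)<T+d(h-1)$ can be misclassified, and there are at most $\varepsilon N^d$ of them.

For the lower bounds, let $h=\lceil2^d\varepsilon N/\gamma\rceil$ and $N'=\lfloor N/h\rfloor=\Theta(1/\varepsilon)$. The subgrids $r+h[N']^d$, for $r\in[h]^d$, are disjoint and cover at least a fraction $2^{-d}$ of the tuples. On one of them the error rate is at most $2^d\varepsilon\le\gamma/N'$, so the tree is accurate there. The induced threshold is $dN'/2+O(1)$. Monotone, based-monotone and rectilinear convex tests remain so on a subgrid. ∎

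For three attributes and error rate $\varepsilon$, the minimum size is thus $\Theta(\varepsilon^{-2})$ with guillotine cuts, $\Theta(\varepsilon^{-1})$ with line cuts or rectilinear convex regions, and $\varepsilon^{-2/3-o(1)}$ with admissible regions.

## 6 Concluding Remarks

For a threshold on the sum of $d$ attributes, based-monotone and rectilinear convex regions roughly halve the exponent of the tree size, as line cuts do, and can go no further. Admissible regions go further when $d$ is odd, but only in deep trees. For exact trees their exponent still grows linearly with $d$. With three-dimensional rules it drops to zero.

We have determined the exponent for admissible trees of unrestricted depth only when $d=3$. For $d=4$ it lies between $3/4$ and $1$, and for large $d$ between about $d/12$ and $d/2$. It also remains open whether an efficient splitting criterion can find trees as small as those of Theorem 3.1.
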